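\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\argmax}{\operatorname*{argmax}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{The method of centers converges to a sequential KKT point on tame
difference-of-convex problems without constraint qualifications}
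\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider difference-of-convex problems with composite inequality
constraints, a bounded feasible level set and a strictly feasible starting
point. No constraint qualification is imposed. We analyze the unit-step method
of centers, which minimizes a strongly convex majorant of the improvement
function, and an inexact version built from switching proximal gradient steps.
A multiplier-free stopping test is met after finitely many steps and certifies
an approximate KKT point. If the data are definable in an o-minimal structure,
the iterates have finite length, and their limit is a sequential KKT point
rather than merely a Fritz John point. If the structure is polynomially bounded,
as it is for semialgebraic or analytic data, the convergence rate and the number
of proximal steps are polynomial, with exponents that depend on the instance and
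the run. The proof rests on an extension of the {\L}ojasiewicz--Kurdyka theorem
to time-dependent systems. This extension also shows that bounded trajectories
of $\dot x=-\nabla_xV(x,s)$ have finite length for every definable $C^1$
potential $V$. In a planar example satisfying all our assumptions, minimizing
the usual constrained surrogates stalls far from every sequential KKT point.
\end{abstract}

\end{frontmatter}

\noindent\textbf{MSC Code}: 90C26, 90C30, 65K05, 03C64

\section{Introduction}

We study the constrained difference-of-convex (DC) problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ F(x):=G_0(x)\qquad\text{s.t.}\qquad
G_i(x)\le0,\quad i\in[m]:=\{1,\dots,m\},
\end{equation}
where $G_i:=g_i+Q_{i1}-Q_{i2}$ for $i\in[m]_0:=\{0,\dots,m\}$.

\begin{assumption}\label{ass:data}
\begin{enumerate}[(i)]
\item Each $g_i:\R^n\to\R$ has an $L$-Lipschitz gradient.
\item Each $Q_{i1},Q_{i2}:\R^n\to\R$ is convex.
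\item A point $x^0$ with $G_i(x^0)<0$, $i\in[m]$, is given, and
\[
\Omega_0:=\{x:\ G_i(x)\le0\ (i\in[m]),\ F(x)\le F(x^0)\}
\]
is bounded.
\end{enumerate}
\end{assumption}

\begin{assumption}[Tameness]\label{ass:tame}
The restrictions of all $g_i,Q_{i1},Q_{i2}$ to closed balls are definable in one
o-minimal structure on the real field.
\end{assumption}

\noindent Assumption~\ref{ass:data} is in force throughout. It describes the
model of Liu, Zhang and Yang \cite{LZY}, except that $x^0$ is strictly feasible.
As there, the algorithm may use values, the gradients $\nabla g_i$, subgradients
of $Q_{i2}$, and the proximal map of one $Q_{i1}$ at a time.
Assumption~\ref{ass:tame} is invoked only where stated. It holds, with a
polynomially bounded structure, if each function is semialgebraic or real
analytic \cite{vdDM}.

\begin{example}\label{ex:regression}
The groupwise regression model of \cite{LZY} minimizes a Lorentzian loss with
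ridge and minimax concave penalties, subject to
\[
\mathcal L_i(x)+\alpha_i\bigl(\norm{D_ix}_1-\norm{D_ix}_2\bigr)\le\nu_i,
\qquad i\in[m],
\]
where $\mathcal L_i$ is the Lorentzian loss of group $i$. The losses are analytic
with Lipschitz gradients, the other terms are semialgebraic, and the objective
is coercive. Both assumptions therefore hold with $x^0=0$ whenever
$\nu_i>\mathcal L_i(0)$ for all $i$. They also hold for the SCAD-constrained
model tested in \cite{LZY}.
\end{example}

Feasible methods for \eqref{eq:problem} usually minimize a convex majorant of
$F$ subject to convex majorants of the constraints. The moving balls method
\cite{AST} is the prototype. Liu, Zhang and Yang solve such surrogates by
switching between proximal gradient steps on the objective and on a most
violated constraint. They reach an $\eps$-KKT point in $O(\eps^{-4})$ steps under
a uniform Slater condition on the surrogates. They also point out that, in their
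experiments, they can verify strict feasibility of $x^0$ but not this condition
\cite[Remark~2.2]{LZY}.

Other analyses of these methods meet the same obstacle. Without a constraint
qualification they yield Fritz John points \cite{JG,FKLS}, and the Fritz John
condition says nothing about the objective where the constraints degenerate.
Bolte and Pauwels \cite{BP} proved convergence of the whole moving balls sequence
for tame data, and Yu, Pong and Lu \cite{YPL} treated DC objectives. Both works
assume smooth constraints and the Mangasarian--Fromovitz condition. That
condition can be restored by perturbing the constraint levels \cite{BHP}, but
this changes the problem. Penalty-type methods lead to the stronger sequential
KKT conditions without a qualification \cite{AMS}. The statements there concern
feasible cluster points of a sequence of subproblem solutions.

We ask whether a feasible descent method can converge to a single point, and
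can guarantee more than the Fritz John condition, when only a strictly feasible
point is known. Section~\ref{sec:example} shows that minimizing the constrained
surrogates does not achieve this. We prove that a change in how the same
surrogates are used is enough. If $\Psi_0,\dots,\Psi_m$ are the majorants at
$x^k$, take
\begin{equation}\label{eq:centers}
x^{k+1}=\argmin_z\ \max\bigl\{\Psi_0(z)-F(x^k),\ \Psi_1(z),\dots,\Psi_m(z)\bigr\}.
\end{equation}
This is the method of centers of Huard \cite{Huard}, in the form given by
Pironneau and Polak \cite{PP}, with a unit step. Its improvement function also
underlies constrained bundle methods \cite{SS,vA}. For nonconvex problems, the
classical theory shows that cluster points are Fritz John points \cite{Polak}.
To our knowledge, neither convergence of the sequence nor a stronger optimality
condition was known without a constraint qualification.

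We establish three results, for exact steps and for steps computed by switching.
\begin{enumerate}[(1)]
\item Under Assumption~\ref{ass:data} alone, the method finds $\eps$-KKT points,
in the sense of \cite{LZY}, for every $\eps>0$. It recognizes them without
computing multipliers (Theorem~\ref{thm:kkt}).
\item Under Assumption~\ref{ass:tame} as well, in any o-minimal structure, the
iterates have finite length and converge to a sequential KKT point
(Theorem~\ref{thm:main}).
\item In a polynomially bounded structure, the iterates converge at a polynomial
rate, and an $\eps$-KKT point is certified after polynomially many switching
steps (Theorem~\ref{thm:rate}). The exponents and constants depend on the
instance and the run.
\end{enumerate}

The second result is the main one. Near a degenerate point, \eqref{eq:centers}
lowers $F$ very slowly, and most of the motion may serve to enlarge the
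constraint slack. Informally, the method then follows the gradient flow of the
logarithm of the slack, with the objective level playing the role of time. We
therefore need a finite-length theorem for a potential that changes with time.
Theorem~\ref{thm:abstract} provides one. It builds on Kurdyka's use of a curve of
smallest gradients \cite{Kurdyka} and is related to the theorem of Daniilidis and
Drusvyatskiy on tame sweeping processes \cite{DD}. We have not found it, or its
consequence for gradient systems (Corollary~\ref{cor:flow}), in the literature.

Section~\ref{sec:prelim} sets up the surrogates and the tools from tame geometry.
Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:conv} contains
the convergence proofs. Section~\ref{sec:example} gives the example, and
Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

Norms are Euclidean and $\partial$ is the convex subdifferential. The first part
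of the following definition is \cite[Definition~2.2]{LZY}.

\begin{definition}\label{def:kkt}
Let $\eps\ge0$. We call $x$ an \emph{$\eps$-KKT point} if there are a feasible $z$
with $\norm{z-x}\le\eps$, numbers $\lambda_0=1$ and $\lambda_1,\dots,\lambda_m\ge0$,
and subgradients $q_{i1}\in\partial Q_{i1}(z)$, $q_{i2}\in\partial Q_{i2}(x)$ with
\[
\Bigl\|\sum_{i=0}^m\lambda_i\bigl(\nabla g_i(z)+q_{i1}-q_{i2}\bigr)\Bigr\|\le\eps,
\qquad
\sum_{i=1}^m\lambda_i|G_i(z)|\le\eps .
\]
A $0$-KKT point is a \emph{KKT point}. A \emph{sequential KKT point} is a limit of
$\eps_j$-KKT points with $\eps_j\to0$.
\end{definition}

\begin{remark}
Normalizing the multipliers and passing to the limit shows that a sequential KKT
point is a Fritz John point. It is a KKT point if the multipliers have a bounded
subsequence, and hence whenever it admits no Fritz John multiplier with zero
weight on the objective. For smooth data, it satisfies the complementary
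approximate KKT condition of \cite{AMS}. It is then a KKT point under the
cone-continuity property \cite{AMRS}, which is weaker than both the
Mangasarian--Fromovitz and the constant rank conditions.
\end{remark}

Fix $\mu>0$ with $\mu\ge L$ and put $\rho:=\mu-L$. Given $x\in\Omega_0$ and
$\zeta_i\in\partial Q_{i2}(x)$, $i\in[m]_0$, define
\[
\Psi_i(z):=g_i(x)+\ip{\nabla g_i(x)-\zeta_i}{z-x}+\frac\mu2\norm{z-x}^2
+Q_{i1}(z)-Q_{i2}(x).
\]
These functions are $\mu$-strongly convex, and
\begin{equation}\label{eq:major}
\Psi_i(x)=G_i(x),\qquad \Psi_i(z)\ge G_i(z)+\frac\rho2\norm{z-x}^2 .
\end{equation}
Set $H_0:=\Psi_0-F(x)$, $H_i:=\Psi_i$ for $i\in[m]$, and $H:=\max_{i\in[m]_0}H_i$.
Note that $H(x)=0$. Write
\[
\hat x:=\argmin H,\qquad \theta:=-H(\hat x)\ge0,\qquad r:=\norm{\hat x-x}.
\]
Since $0\in\partial H(\hat x)$, there is a probability vector
$\pi=(\pi_0,\dots,\pi_m)$ such that $\hat x$ minimizes $\sum_i\pi_iH_i$, and
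$H_i(\hat x)=-\theta$ whenever $\pi_i>0$. We call any such triple
$w=(x,\zeta,\pi)$ a \emph{state} and put $\alpha:=\pi_0$. The weights $\pi$ are used
only in proofs.

\begin{lemma}\label{lem:basic}
There is $M\ge1$ such that the following holds for every state and every $u\ge0$
with $\max_{i\in[m]}G_i(x)\le-u$.
\begin{enumerate}[\rm(i)]
\item $\hat x\in\Omega_0$ and $\theta\le Mr$.
\item $\theta\ge(1-\alpha)u+\frac\mu2r^2$.
\item If $u>0$, $\eps>0$ and $\theta\le u-u^2/(2\mu\eps^2)$, then $x$ is an
$M\eps$-KKT point. If $u>0$ and $\theta=0$, then $x$ is a KKT point.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:major}, $F(\hat x)\le F(x)-\theta$ and $G_i(\hat x)\le-\theta$ for
$i\in[m]$, so $\hat x\in\Omega_0$. All $G_i$ and all $\Psi_i$, for all states, have a
common Lipschitz constant $M_0$ on the compact set $\Omega_0$. Hence
$\theta\le\Psi_0(x)-\Psi_0(\hat x)\le M_0r$. This proves (i). Strong convexity gives
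\[
-(1-\alpha)u\ \ge\ \sum_i\pi_iH_i(x)\ \ge\ -\theta+\frac\mu2r^2,
\]
which is (ii).

Suppose that $\alpha>0$, and take $z=\hat x$ and $\lambda_i=\pi_i/\alpha$ in
Definition~\ref{def:kkt}. There are $q_i\in\partial Q_{i1}(z)$ with
$\sum_i\pi_i(\nabla g_i(x)-\zeta_i+q_i)+\mu(z-x)=0$. The stationarity residual is
therefore at most $(L+\mu)r/\alpha$. If $i\in[m]$ and $\pi_i>0$, then
\[
|G_i(z)|=\theta+\Psi_i(z)-G_i(z)\le3M_0r .
\]
So $x$ is an $(Mr/\alpha)$-KKT point for $M:=\max\{1,L+\mu,3M_0\}$. Under the first
hypothesis of (iii), part (ii) yields
\[
\alpha u\ \ge\ \frac{u^2}{2\mu\eps^2}+\frac\mu2r^2\ \ge\ \frac{ur}{\eps},
\]
so that $\alpha>0$ and $r/\alpha\le\eps$. Under the second, it yields $\alpha=1$ and
$r=0$.
\end{proof}

We use three standard properties of o-minimal structures \cite{vdDM}. A definable
function of one variable is piecewise $C^1$ and monotone. A definable family of
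nonempty sets has a definable selection. Finitely many definable sets and
functions admit a compatible $C^1$ cell decomposition. In the plane, over a small
interval $(0,\delta)$, the cells are graphs of $C^1$ functions and open
\emph{bands} $\{(t,c):c_-(t)<c<c_+(t)\}$, where $c_\pm$ may be $\pm\infty$.

We call a function $K$ \emph{integrable} if it is definable on some $(0,\delta)$ and
$\int_0^{\delta'}|K|<\infty$ for some $\delta'>0$. By monotonicity, the derivative of
a bounded definable function is integrable, and an integrable $K$ satisfies
$tK(t)\to0$ as $t\downarrow0$.

Two further results are needed. First, every o-minimal structure on the real
field is contained in one that defines $\exp$ \cite{Speissegger}. Second, in a
polynomially bounded structure, every positive definable $h$ on $(0,\delta)$
satisfies $h(t)\sim ct^\lambda$ at $0$ for some $c>0$ and $\lambda\in\R$
\cite{Miller}. In that case $t\dot h/h$, which has a limit, is bounded, and every
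integrable $K$ is $O(t^{\eta-1})$ for some $\eta>0$.

For a state $w$, put $y_i:=\zeta_i+\mu x-\nabla g_i(x)$ and $y:=(y_0,\dots,y_m)$. Under
Assumption~\ref{ass:tame}, the states form a bounded definable set, and $\theta$,
$r$, $y$ are bounded definable functions on it. Indeed, $x$ and $\hat x$ lie in
$\Omega_0$, so by convexity all the defining conditions can be tested in a fixed
ball. The next estimate is in the spirit of the value function analysis in
\cite{BP}.

\begin{lemma}\label{lem:sens}
Under Assumption~\ref{ass:tame}, along every definable curve of states,
\begin{equation}\label{eq:sens}
\bigl|\dot\theta-\alpha\,(F\circ x)^{\displaystyle\cdot}\,\bigr|\le r\norm{\dot y}
\end{equation}
outside a finite set of parameter values.
\end{lemma}

\begin{proof}
The function $R_i:=Q_{i2}+\frac\mu2\norm{\cdot}^2-g_i$ is convex, $y_i\in\partial R_i(x)$,
and
\[
\Psi_i(z)=Q_{i1}(z)+\frac\mu2\norm z^2-R_i(x)-\ip{y_i}{z-x}.
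\]
Let $w'$ be another state, with primed quantities. Then
\begin{align*}
\Psi_i(\hat x')-\Psi_i'(\hat x')
&=R_i(x')-R_i(x)-\ip{y_i}{x'-x}+\ip{y_i'-y_i}{\hat x'-x'}\\
&\le\norm{y'-y}\bigl(\norm{x'-x}+r'\bigr).
\end{align*}
Since $-\theta\le\sum_i\pi_iH_i(\hat x')$ and $H_i'(\hat x')\le-\theta'$, it follows that
\[
\theta'-\theta-\alpha\bigl(F(x')-F(x)\bigr)\le\norm{y'-y}\bigl(\norm{x'-x}+r'\bigr).
\]
At a parameter where $x,y,r,\theta$ and $F\circ x$ are $C^1$, let $w'$ tend to $w$ along
the curve from either side.
\end{proof}

\section{Algorithm}\label{sec:alg}

We first solve the subproblem in \eqref{eq:centers} by switching steps and then
embed this solver in the outer method. In this section $\mu>L$, so $\rho>0$.

\subsection{Switching proximal gradient steps for the improvement function}

Fix a state and write $H_i=h_i+Q_{i1}$, where
$\nabla h_i(z)=\nabla g_i(x)-\zeta_i+\mu(z-x)$. Starting from $z^0=x$, iterate
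\begin{equation}\label{eq:spg}
i_j\in\argmax_{i\in[m]_0}H_i(z^j),\qquad
z^{j+1}=\prox_{\gamma_jQ_{i_j1}}\bigl(z^j-\gamma_j\nabla h_{i_j}(z^j)\bigr),
\end{equation}
with $\gamma_j:=2/(\mu(j+2))$. After $T$ steps, with $W_T:=T(T+1)/2$, put
\[
\bar z_T:=\sum_{j<T}\frac{j+1}{W_T}\,z^j,\qquad
\bar s_T:=-\sum_{j<T}\frac{j+1}{W_T}\,H_{i_j}(z^{j+1}),\qquad
\tau_T:=\bar s_T+H(\bar z_T).
\]
All three quantities are computable. The next lemma adapts the invariant ball
argument of \cite[Section~3.1]{LZY}. The weights come from \cite{LSB}, and
computable bounds of this type appear in \cite{GL}.

\begin{lemma}\label{lem:inner}
There is a constant $C_{\rm in}$ such that, for all states and all $T\ge1$,
\[
\theta\le\bar s_T\le\theta+\tau_T,\qquad
\frac\mu2\norm{\bar z_T-\hat x}^2\le\tau_T\le\frac{C_{\rm in}}T .
\]
\end{lemma}

\begin{proof}
The standard proximal gradient inequality \cite[Lemma~3.1]{LZY} reads
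\[
H_{i_j}(z^{j+1})\le H_{i_j}(\hat x)+\frac{\mu j}4\norm{z^j-\hat x}^2
-\frac{\mu(j+2)}4\norm{z^{j+1}-\hat x}^2 .
\]
Multiply by $j+1$, sum, and use $H_{i_j}(\hat x)\le-\theta$. This gives
$\bar s_T\ge\theta$. Strong convexity gives
$H(\bar z_T)\ge-\theta+\frac\mu2\norm{\bar z_T-\hat x}^2$. Together these prove all the
claims except the upper bound on $\tau_T$.

Let $\mathcal T(z):=\prox_{\gamma Q_{i1}}(z-\gamma\nabla h_i(z))$ with $\gamma\le1/\mu$. If
$q\in\partial Q_{i1}(z)$, then $z=\prox_{\gamma Q_{i1}}(z+\gamma q)$. Hence
$p:=\nabla h_i(z)+q\in\partial H_i(z)$ satisfies
\[
\norm{\mathcal T(z)-z}\le\gamma\norm p,\qquad
H_i(z)-H_i(\mathcal T(z))\le\gamma\norm p^2 .
\]
Let $B$ bound $\partial H_i(x)$ for all $i$ and all states. The map $\mathcal T$ is a
$(1-\gamma\mu)$-contraction and moves $x$ by at most $\gamma B$. It therefore preserves
the ball of radius $B/\mu$ about $x$, and all $z^j$ lie in this ball. On these
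balls the sets $\partial H_i$ have a common bound $B'$. By convexity of $H$ and the
choice of $i_j$,
\[
\tau_T\le\sum_{j<T}\frac{j+1}{W_T}\bigl(H_{i_j}(z^j)-H_{i_j}(z^{j+1})\bigr)
\le\frac{4B'^2}{\mu T}. \qedhere
\]
\end{proof}

\subsection{Switching method of centers}

Algorithm~\ref{alg:smc} needs no multiplier bound, Slater constant or inner
budget. The choice $\eps=0$ disables the stopping test.

\begin{algorithm}[H]
\caption{Switching method of centers}\label{alg:smc}
\begin{algorithmic}[1]
\Require $x^0$ strictly feasible, $\mu>L$, $\eps\ge0$.
\State $s_{-1}\gets-\max_{i\in[m]}G_i(x^0)$.
\For{$k=0,1,\dots$}
 \State Choose $\zeta_i^k\in\partial Q_{i2}(x^k)$, form $H_0,\dots,H_m$ at $x^k$, and set
 $u_k\gets\min\{s_{k-1},\mu\eps^2\}$.
 \For{$T=1,2,\dots$}
  \State Take the $T$th step of \eqref{eq:spg} and update $\bar z_T,\bar s_T,\tau_T$.
  \If{$\eps>0$ and $\bar s_T\le u_k-u_k^2/(2\mu\eps^2)$}
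   \State \textbf{return} $x^k$.
  \ElsIf{$\tau_T<\frac\rho8\norm{\bar z_T-x^k}^2$}
   \State $x^{k+1}\gets\bar z_T$, $s_k\gets\bar s_T$, and leave the inner loop.
  \EndIf
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We attach a state to each $x^k$ and write $\theta_k,r_k,\alpha_k$ for its
quantities. The analysis uses only the following properties.

\begin{definition}\label{def:centers}
A \emph{sequence of centers} is an infinite sequence of states starting at $x^0$,
together with numbers $s_k\ge\theta_k>0$, such that
\begin{equation}\label{eq:step}
F(x^{k+1})\le F(x^k)-s_k,\qquad
\max_{i\in[m]}G_i(x^{k+1})\le-s_k,\qquad
\norm{x^{k+1}-x^k}\le2r_k .
\end{equation}
\end{definition}

The exact method \eqref{eq:centers}, for any $\mu\ge L$ with $\mu>0$, satisfies
\eqref{eq:step} with $s_k=\theta_k$. By Lemma~\ref{lem:basic}(iii), it either reaches
a KKT point or generates a sequence of centers. The same alternative holds for
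Algorithm~\ref{alg:smc} with $\eps=0$.

\begin{proposition}\label{prop:alg}
\begin{enumerate}[\rm(i)]
\item Every completed outer iteration of Algorithm~\ref{alg:smc} satisfies
$s_k\ge\theta_k>0$ and \eqref{eq:step}.
\item If $\eps=0$, the inner loop ends unless $\theta_k=0$, in which case $x^k$ is a
KKT point.
\item If $\eps>0$, the inner loop ends within $O(1+u_k^{-2})$ steps, uniformly in $k$
and $\eps$. A returned point is an $M\eps$-KKT point.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z=\bar z_T$ be accepted. By \eqref{eq:major}, the numbers $F(z)-F(x^k)$ and
$G_i(z)$, $i\in[m]$, are at most $H(z)-4\tau_T\le-\bar s_T$. By Lemma~\ref{lem:inner}
and $\rho\le\mu$, we have $\norm{z-\hat x^k}<\frac12\norm{z-x^k}$. Thus
$0<\norm{z-x^k}\le2r_k$, and $\theta_k\ge\mu r_k^2/2>0$. This proves (i).

If $\tau_T<\rho r_k^2/32$, then $\norm{\bar z_T-\hat x^k}<r_k/4$, and the acceptance test
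holds. Since $r_k\ge\theta_k/M$, this proves (ii) and bounds the inner loop in (iii)
when $\theta_k\ge u_k/4$. If $\theta_k<u_k/4$, then as soon as $\tau_T\le u_k/4$,
\[
\bar s_T\le u_k/2\le u_k-u_k^2/(2\mu\eps^2),
\]
and the algorithm returns. The statements about KKT points follow from
Lemma~\ref{lem:basic}(iii), because $\theta_k\le\bar s_T$ and
$\max_{i\in[m]}G_i(x^k)\le-s_{k-1}$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

For a sequence of centers, let $F_*:=\lim_kF(x^k)$ and $t_k:=F(x^k)-F_*$. By
\eqref{eq:step} and Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:rec}
\theta_k\le s_k\le t_k-t_{k+1},\qquad
\theta_k\ge(1-\alpha_k)\theta_{k-1}+\frac\mu2r_k^2 .
\end{equation}
The \emph{level} of an arbitrary state is $F(x)-F_*$.

\subsection{Approximate KKT points}

The numbers $s_k$ must tend to zero, and Lemma~\ref{lem:basic}(iii) shows that they
can decrease appreciably only at approximate KKT points.

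\begin{theorem}\label{thm:kkt}
Let Assumption~\ref{ass:data} hold and let $\eps>0$. In every sequence of centers,
$x^k$ is an $M\eps$-KKT point for infinitely many $k$. Algorithm~\ref{alg:smc} stops after finitely many switching steps and returns an $M\eps$-KKT point.
\end{theorem}

\begin{proof}
Choose $j$ with $t_j\le\mu\eps^2$, and suppose that
\begin{equation}\label{eq:fail}
s_l>s_{l-1}-\frac{s_{l-1}^2}{2\mu\eps^2}
\end{equation}
for $j<l\le k$. Since $\sum_{l\ge j}s_l\le t_j$,
\begin{equation}\label{eq:half}
s_k\ge s_j\prod_{l=j}^{k-1}\Bigl(1-\frac{s_l}{2\mu\eps^2}\Bigr)
\ge s_j\Bigl(1-\frac{t_j}{2\mu\eps^2}\Bigr)\ge\frac{s_j}2 .
\end{equation}
But $s_k\to0$ and $j$ can be arbitrarily large, so \eqref{eq:fail} fails for infinitely
many $l$. For each of them, Lemma~\ref{lem:basic}(iii) applies to $x^l$ with
$u=s_{l-1}$.

If Algorithm~\ref{alg:smc} never stopped, Proposition~\ref{prop:alg} would give a
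sequence of centers. For large $l$ we would have $u_l=s_{l-1}$, and failure of the
stopping test would give \eqref{eq:fail}, a contradiction.
\end{proof}

\subsection{Finite length for time-dependent descent}

In the next theorem, $t$ is a time that runs down to $0$. The dynamics increases a
quantity $c$ at rate $v^2$, where $v$ is the speed, while the passage of time lowers
$c$ at rate $a$.

\begin{theorem}\label{thm:abstract}
Let $E\subseteq(0,t_0)\times\R\times\R\times[0,\infty)\times\R^d$ be a definable set of points
$(t,c,a,v,\omega)$ on which $\omega$ is bounded. Assume the following.
\begin{enumerate}
\item[\rm(H1)] On every definable curve in $E$ with $t$ constant and $v>0$, we have
$|\dot c|\le v\norm{\dot\omega}$ outside a finite set.
\item[\rm(H2)] On every definable curve in $E$ parametrized by $t\in(0,\delta)$, we have
$a\le\dot c+v\norm{\dot\omega}$ for all small $t$.
\end{enumerate}
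Let $c(\cdot)$ be absolutely continuous on each compact subinterval of $(0,t_0)$, apart
from finitely many jumps, at which $c(t-)\ge c(t+)$. Let $v(\cdot)$ be measurable.
Suppose that for almost every $t$ there are $a$ and $\omega$ with
\begin{equation}\label{eq:path}
(t,c(t),a,v(t),\omega)\in E,\qquad -\dot c(t)\ge v(t)^2-a .
\end{equation}
Then $\int_0^\delta v(t)\,dt<\infty$ for some $\delta>0$.
\end{theorem}

The path need not be definable. We say that a point of $E$ lies \emph{over}
$D\subseteq\R^2$ if $(t,c)\in D$. We call $D$ \emph{harmless} if $v$ has a finite integral
over $\{t<\delta:(t,c(t))\in D\}$ for some $\delta>0$. Subscripts on $\chi$ and $\varphi$ denote
partial derivatives. The proof uses two lemmas, both under the hypotheses of the
theorem.

\begin{lemma}\label{lem:time}
Let $D\subseteq\R^2$ be definable. Let $\chi$ be definable and $C^1$ on a neighborhood of
$D$, bounded on $D$, with $\chi_c\ge0$. There is an integrable $K\ge1$ such that
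\[
\chi_t+a\chi_c\le K(t)(1+v\chi_c)
\]
at all points of $E$ over $D$ with $t$ small.
\end{lemma}

\begin{proof}
We may assume that such points exist for all small $t$. Let $q(t)\le\infty$ be the
supremum of $(\chi_t+a\chi_c)/(1+v\chi_c)$ over them. Choose a definable curve of such
points, parametrized by $t$, on which this quotient is at least
$\min\{q(t)-1,1/t\}$. On this curve, (H2) gives
\[
\chi_t+a\chi_c\le\frac{d}{dt}\chi(t,c)+v\chi_c\norm{\dot\omega}\le K_0(t)(1+v\chi_c),
\qquad
K_0:=\Bigl|\frac{d}{dt}\chi(t,c)\Bigr|+\norm{\dot\omega}.
\]
The function $K_0$ is integrable, because $\chi$ and $\omega$ are bounded. Hence
$K_0<1/t$ for small $t$, and so $q\le K_0+1$.
\end{proof}

\begin{lemma}\label{lem:band}
Let $B$ be a band and let $\chi$ be bounded, definable and $C^1$ on $B$, with $\chi_c>0$.
Suppose that for some integrable $K\ge0$,
\begin{equation}\label{eq:lyap}
\chi_cv^2-\chi_t-a\chi_c\ge v/3-K(t)
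\end{equation}
at all points of $E$ over $B$ with $t$ small. Then $B$ is harmless.
\end{lemma}

\begin{proof}
Let $\chi_-(t)<\chi_+(t)$ be the limits of $\chi(t,\cdot)$ at the ends of the band. On a
small interval $(0,\delta]$ they are $C^1$ with integrable derivatives. For
$\eta\in(0,\frac12)$, define $C^1$ curves $c_\pm^\eta$ by
$\chi(t,c_\pm^\eta(t))=\chi_\pm\mp\eta(\chi_+-\chi_-)$, and put
\[
h(t):=\chi\bigl(t,\min\{\max\{c(t),c_-^\eta(t)\},c_+^\eta(t)\}\bigr).
\]
Then $h$ is absolutely continuous between the jumps of $c$, and $h(t-)\ge h(t+)$. For
almost every $t$ with $c_-^\eta<c<c_+^\eta$, \eqref{eq:path} and \eqref{eq:lyap} give
$-\dot h\ge v/3-K$. For almost every other $t$, we have
$|\dot h|\le|\dot\chi_+|+|\dot\chi_-|$. Integration over $[\delta',\delta]$ and passage to
the limit $\delta'\downarrow0$ yield
\[
\frac13\int_{\{t<\delta:\ c_-^\eta<c<c_+^\eta\}}v
\le2\sup|\chi|+\int_0^\delta\bigl(K+|\dot\chi_+|+|\dot\chi_-|\bigr).
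\]
Now let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
We cover a strip $(0,\delta)\times\R$ by finitely many harmless sets.

\emph{Step 1: graphs.} Let $D$ be the graph of a definable $C^1$ function $b$.
Lemma~\ref{lem:time} with $\chi=c-b(t)$ gives $a-\dot b\le K(1+v)$ over $D$. At almost
every $t$ with $c(t)=b(t)$ we have $\dot c=\dot b$, so \eqref{eq:path} gives
$v^2\le K(1+v)$. Thus $v\le K+1$, and $D$ is harmless.

\emph{Step 2: a desingularizing function.} Let $D_+$ be the set of pairs $(t,c)$ over
which $E$ has a point with $v>0$. Its complement is harmless. Over each
$(t,c)\in D_+$, select definably a point with $v>0$ whose value of $v$ exceeds the
infimum among such points by at most $1$. Let $\omega(t,c)$ be its last component.

Decompose $D_+$ into graphs and bands so that, on each band, the selection is $C^1$
and each $\partial_c\omega_l$ has constant sign $e_l\in\{-1,0,1\}$. Fix such a band $B$
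and put $\varphi:=\sum_le_l\omega_l$. This function is bounded, and
$\varphi_c\ge\norm{\partial_c\omega}$. Apply (H1) to the selected curves $c\mapsto\omega(t,c)$.
By continuity, it follows that $\varphi_c>0$ and
\begin{equation}\label{eq:talweg}
(v+1)\varphi_c\ge1\quad\text{at every point of $E$ over $B$ with $v>0$.}
\end{equation}
Let $K$ be given by Lemma~\ref{lem:time} for $\varphi$ on $B$, and put $K_1:=2K+1$. Split
$B$ into graphs and smaller bands, on each of which either $\varphi_c\le1/K_1$ or
$\varphi_c>1/K_1$.

\emph{Step 3: bands with $\varphi_c\le1/K_1$.} Over such a band, \eqref{eq:talweg} shows
that either $v=0$ or $v\ge2K\ge2$. In the second case,
\[
\varphi_cv^2-\varphi_t-a\varphi_c\ge\varphi_cv(v-K)-K\ge\frac{v^2}{2(v+1)}-K\ge\frac v3-K .
\]
If $v=0$, the left side is at least $-K$. By Lemma~\ref{lem:band}, the band is
harmless.

\emph{Step 4: bands with $\varphi_c>1/K_1$.} Such a band has width at most $CK_1(t)$, where
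$C:=2\sup|\varphi|$. In particular, its lower boundary $c_-$ is finite, and
$\chi:=(c-c_-(t))/K_1(t)$ takes values in $[0,C]$. Let $K_2$ be given by
Lemma~\ref{lem:time} for $\chi$. Put
\[
K_3:=K_1+K_2,\qquad \nu:=K_1/K_3\in(0,1),\qquad \tilde\chi:=\nu\chi .
\]
For small $t$ all these functions are $C^1$, and $\tilde\chi_c=1/K_3$. Moreover,
\[
\tilde\chi_t+a\tilde\chi_c=\nu(\chi_t+a\chi_c)+\dot\nu\chi
\le\nu K_2\Bigl(1+\frac v{K_1}\Bigr)+C|\dot\nu|\le K_2+v+C|\dot\nu| .
\]
Since $v^2/K_3\ge2v-K_3$, we obtain
\[
\tilde\chi_cv^2-\tilde\chi_t-a\tilde\chi_c\ge v-\bigl(K_2+K_3+C|\dot\nu|\bigr).
\]
The term in parentheses is integrable, so Lemma~\ref{lem:band} applies to $\tilde\chi$.
\end{proof}

\begin{corollary}\label{cor:flow}
Let $V:\R^n\times(0,\infty)\to\R$ be definable and $C^1$. Every bounded solution of
$\dot x(s)=-\nabla_xV(x(s),s)$ on $[1,\infty)$ has finite length and converges.
\end{corollary}

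\begin{proof}
Put $t=1/s$ and $W(x,t):=t^{-2}V(x,1/t)$, so that $dx/dt=\nabla_xW$. Let $E$ consist of the
points $(t,-W,-\partial_tW,\norm{\nabla_xW},x)$, with $t\in(0,1)$ and $x$ in a ball containing
the trajectory. The chain rule gives $|\dot c-a\dot t|\le v\norm{\dot x}$ on all $C^1$ curves
in $E$, which implies (H1) and (H2). Along the solution, $-\dot c=v^2-a$ and
$\int v\,dt$ is the length.
\end{proof}

\subsection{Convergence of the centers}

We now interpolate the points $(t_k,\log\theta_k)$ by a path to which
Theorem~\ref{thm:abstract} applies exactly, with no discretization error.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and \ref{ass:tame} hold. Every sequence of centers
satisfies
\[
\sum_{k=0}^\infty\norm{x^{k+1}-x^k}<\infty
\]
and converges to a sequential KKT point. Consequently, both the exact method
\eqref{eq:centers} and Algorithm~\ref{alg:smc} with $\eps=0$ either reach a KKT point
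or converge to a sequential KKT point, for any choice of subgradients.
\end{theorem}

\begin{proof}
By \eqref{eq:step} and Theorem~\ref{thm:kkt}, it suffices to prove that
$\sum_kr_k<\infty$. We enlarge the structure so that it defines $\exp$.

\emph{Step 1: states with $\alpha>\frac12$.} We claim that there is a definable $\kappa$, with
$0<\kappa(t)\le t$ and $\kappa^{-1/2}$ integrable, such that
\begin{equation}\label{eq:top}
\theta\ge\kappa(t)\quad\text{for every state of small level $t>0$ with $\alpha>\tfrac12$.}
\end{equation}
If there are no such states at small levels, take $\kappa(t)=t$. Otherwise choose a
definable curve of them, parametrized by the level, on which $\theta(t)$ exceeds the
infimum at level $t$ by at most $t^3$. By \eqref{eq:sens},
$\frac12<\dot\theta+r\norm{\dot y}$. So for all small $t$, one of two cases holds:
\[
\dot\theta\ge\tfrac14\ \text{ and hence }\ \theta\ge\frac t4,\qquad\text{or}\qquad
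r\norm{\dot y}\ge\tfrac14\ \text{ and hence }\ \theta\ge\frac\mu2r^2\ge\frac{\mu}{32\norm{\dot y}^2}.
\]
In both cases $\theta(t)^{-1/2}$ is integrable, so $\theta(t)/t^2\to\infty$. Thus
$\kappa:=\min\{t,\theta(t)/2\}$ works. Choose $\delta>0$ such that, on $(0,\delta)$,
\eqref{eq:top} holds and $\kappa$ is $C^1$ and increasing.

\emph{Step 2: the set $E$.} Take a state with $\theta>0$ and $\alpha\le\frac12$, and a number
$\sigma\in[0,1]$. Put $\beta:=\mu r^2/(2\theta)\in(0,1]$ and
$b:=-\log(1-\alpha)-(1-\sigma)\beta$, and define
\begin{equation}\label{eq:E1}
\begin{aligned}
t&:=F(x)-F_*-\sigma\theta,&\qquad c&:=\log\bigl(\theta(1-\alpha\sigma)\bigr)+b,\\
a&:=\frac{\alpha}{\theta(1-\alpha\sigma)},& v&:=\sqrt{\frac\beta\theta}=\sqrt{\frac\mu2}\,\frac r\theta .
\end{aligned}
\end{equation}
Let $\omega:=C(w,y,\sigma,b)$, with a constant $C$ chosen below. This vector is bounded.
Let $E_1$ be the set of the resulting points with $t\in(0,\delta)$, and put
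\begin{align*}
E_2&:=\{(t,c,0,0,0):0<t<\delta,\ c\le\log\kappa(t)\},\\
E_3&:=\{(t,\log\kappa(t),\dot\kappa(t)/\kappa(t),0,0):0<t<\delta\}.
\end{align*}
We check (H1) and (H2) for $E:=E_1\cup E_2\cup E_3$.

A definable curve in $E_1$ determines a definable curve of pairs $(w,\sigma)$. With
$\tilde\theta:=\theta(1-\alpha\sigma)\ge\theta/2$, differentiation gives
\[
\dot{\tilde\theta}-\alpha\dot t=\dot\theta-\alpha\,(F\circ x)^{\displaystyle\cdot}-\sigma\theta\dot\alpha .
\]
By \eqref{eq:sens} and $r/\theta\ge1/M$, outside a finite set,
\[
|\dot c-a\dot t|\le\frac{2r}\theta\norm{\dot y}+2|\dot\alpha|+|\dot b|
\le\frac r\theta\bigl(2\norm{\dot y}+2M|\dot\alpha|+M|\dot b|\bigr)\le v\norm{\dot\omega},
\]
provided $C$ is large enough in terms of $M$ and $\mu$. This proves (H1), and it proves
(H2) for curves in $E_1$. On a curve in $E_2$, we have $c\to-\infty$ as $t\downarrow0$, so
$\dot c\ge0=a$ for small $t$. On a curve in $E_3$, we have $\dot c=a$. Every definable curve
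parametrized by $t$ stays in one of the three sets for small $t$, so (H2) holds.

\emph{Step 3: the path.} Discard the first iterates, so that $t_k<\delta$. By
\eqref{eq:rec}, $I_k:=(t_k-\theta_k,t_k]$ is contained in $(t_{k+1},t_k]$. If
$\alpha_k\le\frac12$, define $\hat c$ on $I_k$ as the value of $c$ in \eqref{eq:E1} for the
$k$th state and $\sigma=(t_k-t)/\theta_k$. Everywhere else on $(t_{k+1},t_k]$, put
$\hat c:=\log\theta_k$. Since \eqref{eq:E1} gives $c=\log\theta$ at $\sigma=1$, the function
$\hat c$ is Lipschitz on $(t_{k+1},t_k]$ and tends to $\log\theta_k$ at the left end. Set
\[
c(t):=\min\{\hat c(t),\log\kappa(t)\}.
\]

The only possible jumps are at the points $t_k$. If $\alpha_k\le\frac12$, then
\eqref{eq:rec} gives
\begin{equation}\label{eq:loggain}
(1-\alpha_k)\theta_{k-1}\le(1-\beta_k)\theta_k\le e^{-\beta_k}\theta_k .
\end{equation}
Hence $\hat c(t_k-)=\log\theta_k-\log(1-\alpha_k)-\beta_k\ge\log\theta_{k-1}=\hat c(t_k+)$. If
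$\alpha_k>\frac12$, then $c(t_k-)=\log\kappa(t_k)$ by \eqref{eq:top}. In both cases
$c(t_k-)\ge c(t_k+)$.

Let $v_k:=\sqrt{\mu/2}\,r_k/\theta_k$. Define $v(t):=v_k$ if $t\in I_k$, $\alpha_k\le\frac12$ and
$\hat c(t)<\log\kappa(t)$, and $v(t):=0$ otherwise. In the first case,
\[
-\dot c=\frac1{\theta_k}\Bigl(\beta_k-\frac{\alpha_k}{1-\alpha_k\sigma}\Bigr)=v^2-a,
\]
so \eqref{eq:path} holds with a point of $E_1$. At almost every other $t$, either $c$ is
locally constant or $c=\log\kappa$ and $\dot c=\dot\kappa/\kappa$. Then \eqref{eq:path} holds
with a point of $E_2$ or $E_3$. By Theorem~\ref{thm:abstract}, $v$ has a finite integral
near $0$.

\emph{Step 4: summation.} Let $t\in I_k$ with $v(t)=0$. If $\alpha_k>\frac12$, then
$\theta_k\ge\kappa(t_k)\ge\kappa(t)$. Otherwise $\log\kappa(t)\le\hat c(t)\le\log(2\theta_k)$. In
both cases $v_k\le\theta_k^{-1/2}\le(2/\kappa(t))^{1/2}$. Therefore, for large $j$,
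\[
\sqrt{\frac\mu2}\sum_{k\ge j}r_k=\sum_{k\ge j}\int_{I_k}v_k\,dt
\le\int_0^{t_j}\Bigl(v(t)+\sqrt{2/\kappa(t)}\Bigr)dt<\infty . \qedhere
\]
\end{proof}

\subsection{Rates and oracle complexity}

The centering also keeps $\theta_k$ from becoming too small relative to $t_k$. This
yields rates even when the multipliers are unbounded.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:data} and \ref{ass:tame} hold with a polynomially bounded
structure.
\begin{enumerate}[\rm(i)]
\item For every sequence of centers, with limit $\bar x$, there are an integer $N\ge2$
and a number $\gamma>0$ such that
\[
F(x^k)-F(\bar x)=O\bigl(k^{-1/(N-1)}\bigr),\qquad\norm{x^k-\bar x}=O(k^{-\gamma}).
\]
\item Fix the rules for choosing subgradients and breaking ties in
Algorithm~\ref{alg:smc}. There is $N\ge2$ such that, as $\eps\downarrow0$, the algorithm
returns an $M\eps$-KKT point after $O(\eps^{2-2N})$ outer iterations and
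$O(\eps^{2-6N})$ switching steps.
\end{enumerate}
The exponents and constants may depend on the data and on the run.
\end{theorem}

\begin{proof}
\emph{Step 1: a bound on $\alpha$.} We claim that, for some $\eta\in(0,1)$, all states with
$\theta>0$ and small level $t>0$ satisfy
\begin{equation}\label{eq:alpha}
\alpha\le\theta t^{-3/2}+rt^{\eta-1}.
\end{equation}
We may assume that states with $\theta>0$ and $\alpha>\theta t^{-3/2}$ exist at all small
levels. Choose a definable curve of them, parametrized by $t$, on which $r/\alpha$ exceeds
its infimum among such states at level $t$ by at most $t$. On this curve
$\dot\theta=O(\theta/t)$, so $\dot\theta<\alpha/2$ for small $t$. Also
$\norm{\dot y}\le t^{\eta-1}/4$ for some $\eta\in(0,1)$. By \eqref{eq:sens},
$r/\alpha\ge2t^{1-\eta}$ on the curve. The infimum is therefore at least $t^{1-\eta}$, which
proves the claim.

\emph{Step 2: a lower bound on $\theta_k$.} Suppose that $k$ is large and
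$\theta_k<\theta_{k-1}$. By \eqref{eq:rec} and \eqref{eq:alpha},
\[
\frac\mu2r_k^2\le\alpha_k\theta_k\le\theta_k^2t_k^{-3/2}+\theta_kr_kt_k^{\eta-1}.
\]
This forces $r_k\le\theta_k/t_k$, since otherwise $\mu/2\le t_k^{1/2}+t_k^\eta$.

For $t>0$, let $\kappa_1(t)$ be the minimum of $1$ and the infimum of $\theta$ over the
states of level $t$ with $\theta>0$ and $r\le\theta/t$. If $\kappa_1(t)$ were zero, there would
be a definable curve of such states parametrized by $\theta\in(0,\delta)$. Then
\eqref{eq:sens} would give $\norm{\dot y}\ge1/r\ge t/\theta$, although $y$ is bounded. So
$\kappa_1$ is positive and definable, and $\kappa_1(t)\ge t^N$ for some $N\ge2$ and all
small $t$.

We have shown that $\theta_k\ge\min\{\theta_{k-1},t_k^N\}$ for large $k$. Since $t_k$
decreases to $0$, induction gives
\begin{equation}\label{eq:lower}
\theta_k\ge t_k^N\qquad\text{for all large }k .
\end{equation}
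Hence $t_{k+1}\le t_k-t_k^N$, and $t_k=O(k^{-1/(N-1)})$.

\emph{Step 3: the iterates.} With $\beta_k=\mu r_k^2/(2\theta_k)$, we have for large $k$
\[
\beta_k\le\log(\theta_k/\theta_{k-1})+2(N+1)\,\alpha_k\log(1/t_k).
\]
For $\alpha_k\le\frac12$ this follows from \eqref{eq:loggain}. For $\alpha_k>\frac12$ it follows
from $\beta_k\le1$, $\theta_{k-1}\le1$ and \eqref{eq:lower}.

For small $\ell>0$, let $S$ be the sum of $r_k$ over the consecutive indices with
$\ell/2<t_k\le\ell$. Over these indices $\sum\theta_k\le\ell$, and by \eqref{eq:lower} the
terms $\log(\theta_k/\theta_{k-1})$ sum to at most $N\log(1/\ell)$. The Cauchy--Schwarz
inequality and \eqref{eq:alpha} give
\[
S^2\le\frac{2\ell}\mu\sum\beta_k\le C\log(2/\ell)\bigl(\ell^{1/2}+\ell^\eta S\bigr),
\]
with $C$ independent of $\ell$. Thus $S=O(\ell^{\eta'})$ for any positive
$\eta'<\min\{\eta,\frac14\}$. Summing over $\ell=2^{-j}t_k$, $j\ge0$, gives
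$\norm{x^k-\bar x}=O(t_k^{\eta'})$. This proves (i).

\emph{Step 4: complexity.} Until it stops, the run with $\eps>0$ coincides with the run
with $\eps=0$. If the latter reaches $\theta_k=0$, then the former stops by iteration $k$,
and Proposition~\ref{prop:alg} bounds its cost by $O(\eps^{-4})$.

Otherwise the latter is a sequence of centers. Put $e:=\mu\eps^2$ and let $j$ be the first
index with $t_j\le e$, so that $j=O(e^{1-N})$. For small $\eps$, \eqref{eq:lower} gives
$s_k\ge e^N$ for all $k<j$. If iteration $j$ is completed, then $s_j>u_j/2\ge e^N/2$. By
\eqref{eq:half}, every later completed iteration has $s_k\ge e^N/4$. Since
$\sum_{k\ge j}s_k\le e$, at most $4e^{1-N}$ iterations with $k\ge j$ are completed. Finally,
$u_k\ge e^N/4$ in every iteration that is started, so each inner loop takes $O(e^{-2N})$
steps by Proposition~\ref{prop:alg}(iii).
\end{proof}

\section{An example}\label{sec:example}

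We compare the two ways of using the surrogates on the planar problem
\[
\min\ \tfrac12(x_1+1)^2+\tfrac12(x_2+1)^2\qquad\text{s.t.}\qquad-x_2|x_2|\le0,
\]
with all $Q_{i1},Q_{i2}$ equal to zero, $L=2$, $\mu=4$ and $x^0=(0,0.01)$. The data are
semialgebraic and Assumption~\ref{ass:data} holds. The feasible set is the half-plane
$x_2\ge0$, and the solution is $(-1,0)$.

At a feasible $z$, the gradient of the Lagrangian is $(1+z_1,\ 1+z_2-2\lambda z_2)$, and
the complementarity residual is $\lambda z_2^2$. Hence there is no KKT point, and
$(-1,0)$ is the only sequential KKT point. By Theorems~\ref{thm:main} and
\ref{thm:rate}, the method of centers converges to the solution at a polynomial rate.
The example also shows that Theorem~\ref{thm:main} cannot assert an exact KKT point.

Now minimize $\Psi_0$ subject to $\Psi_1\le0$. This is the moving balls method, and it is
the scheme of \cite{LZY} with exact inner solves. Suppose that $-1\le x_1\le0$ and
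$0<x_2\le0.01$. The step $d$ is the projection of $-\nabla F(x)/4$ onto the disc with
center $(0,x_2/2)$ and radius $\sqrt3\,x_2/2$. Thus
\[
d=\Bigl(0,\frac{x_2}2\Bigr)-\frac{\sqrt3\,x_2}2\,e,\qquad
e:=\frac{(1+x_1,\ 1+3x_2)}{\norm{(1+x_1,\ 1+3x_2)}} .
\]
Since $e_2\ge1/\sqrt2$, we get $0<x_2+d_2\le0.9\,x_2$ and $-x_2\le d_1\le0$. By induction,
$x_2^k\le0.01\cdot0.9^k$ and $-0.1\le x_1^k\le0$ for all $k$. The iterates converge to a
Fritz John point at distance at least $0.9$ from the solution. None of them is an
$\eps$-KKT point for any $\eps<0.45$, because $1+z_1\ge0.9-\eps$ whenever
$\norm{z-x^k}\le\eps$.

\section{Conclusion}\label{sec:conclusion}

For DC problems with a bounded feasible level set and a strictly feasible starting
point, the unit-step method of centers certifies approximate KKT points without any
constraint qualification, using one component proximal map at a time. For tame data its
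iterates converge to a sequential KKT point. In polynomially bounded structures the rate
and the cost are polynomial.

The guarantees have limits. The KKT residual is shown to vanish only along a
subsequence, and stationarity refers to the given DC decomposition. The exponents in
Theorem~\ref{thm:rate} are not explicit, so the theorem does not replace the uniform
$O(\eps^{-4})$ bound of \cite{LZY} when the Slater condition of that paper holds. We have
not treated line searches or infeasible starting points.

\end{document}
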